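# Exact Data-Driven Confidence Regions with Optimal Rates: Symmetry Is Necessary on the Line and Can Be Relaxed in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For symmetric noise, resampling gives confidence intervals for the mean that have exact coverage, use no moment information and shrink at the subgaussian rate. We prove the converse. Suppose that a procedure is exact for all mixtures of symmetric laws and rescaled copies of a single asymmetric law with a finite moment of some order above one. Then it misses the rate $n^{-1/2}$ at a generic symmetric density of finite variance, whether or not it is based on resampling. In higher dimensions central symmetry can be relaxed: it is enough that the noise has zero conditional mean given its norm. Under this condition we construct exact, data-driven, star convex regions with dimension-free subgaussian diameter. We also show that this condition cannot be weakened within models closed under mixing, scaling and orthogonal maps.

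## 1 Introduction

A confidence region for a mean should ideally have three properties. Its coverage probability should equal the nominal level at every sample size, it should not require bounds on the moments, and it should shrink at the optimal rate. Some assumption on the noise is unavoidable (Bahadur and Savage, 1956). The traditional one is symmetry, which underlies sign-change tests (Lehmann and Stein, 1949), subsample intervals (Hartigan, 1969) and the Sign-Perturbed Sums method (Csáji et al., 2015). Tamás et al. (2024) showed that under symmetry their resampled median-of-means (RMM) interval has all three properties, even for heavy tails. For centrally symmetric vectors they obtained an exact test, with a bound on the probability of excluding one fixed false candidate.

Is symmetry only what makes resampling work, or is it forced by the three properties? Earlier results do not decide this. Conservative subgaussian intervals exist under weaker conditions (Devroye et al., 2016; Hammouda et al., 2026). Hoeffding (1977) described the unbiased estimators of zero, and hence the exact tests, for families defined by finitely many moment constraints. Zhang et al. (2024) related the existence of nontrivial exact p-values to the linear span of the null hypothesis. Dutz and Zhang (2026) showed that invariance assumptions are necessary for exact randomization tests. Here we allow arbitrary procedures and ask for the rate as well. The rate matters, because many asymmetric models do have nontrivial exact tests.

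In this paper we prove that on the real line symmetry cannot be weakened at all (Theorem 2.1). From any exact procedure with the optimal rate we extract a limiting score function. A uniqueness theorem for Laplace transforms then shows that one asymmetric law in the model forces this score to be a multiple of the sign function.

In higher dimensions we replace central symmetry by a strictly weaker condition, which involves no invariance of the noise law. Under it we bound the size of an entire exact region (Theorems 5.1 and 5.2), and we prove that the resulting model is maximal (Theorem 5.3).

## 2 Exact Heavy-Tailed Mean Estimation

We observe $Y_i=\mu+W_i\in\mathbb R^q$, $i=1,\dots,n$, where the $W_i$ are i.i.d. with a law from a *noise class* $\mathcal N$. A region $\Theta_n$ may depend on the sample and on independent randomization. We only require that $\{\theta\in\Theta_n\}$ is an event for each $\theta$.

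**Definition 2.1.** *The region $\Theta_n$ is exact over $\mathcal N$, with significance level $p\in(0,1)$, if $\mathbb P(\mu\in\Theta_n)=1-p$ for every $\mu$ and every noise law in $\mathcal N$.*

We use the following assumptions.

**A1.** $\mathcal N$ is closed under finite mixtures.

**A2.** $\mathcal N$ is closed under the maps $x\mapsto sx$, $s>0$.

**A3.** Each law in $\mathcal N$ has mean zero and a finite moment of order $1+a$, where $a>0$ may depend on the law.

**A4.** $\mathcal N$ contains all symmetric laws with finite variance.

Assumption A2 says that no scale information is available, and A4 says that we are trying to enlarge the symmetric model. Assumption A1 costs nothing for a procedure that remains exact when the independent noises have different laws from the class, as sign-change methods do. To see this, condition on the mixture components.

**Theorem 2.1.** *Let $q=1$ and assume A1–A4. The following are equivalent, where $C$ is an absolute constant.*

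*(a) Every law in $\mathcal N$ is symmetric.*

*(b) For all $p,\delta\in(0,1)$ and $n\ge Ck^2$, where $k=\log(9/(p\delta))$, there is a region that is exact over $\mathcal N$ and satisfies*
$$\mathbb P\big(\operatorname{diam}(\Theta_n)>C\sigma\sqrt{k/n}\big)\le\delta$$
*for every law in $\mathcal N$ with variance $\sigma^2<\infty$.*

*(c) For some $p<1/2$ there are regions, exact over $\mathcal N$, such that for every symmetric noise density with finite variance there is a $K$ for which, at $\mu=0$,*
$$\limsup_{n\to\infty}\mathbb P\big(\operatorname{diam}(\Theta_n)\ge K/\sqrt n\big)<1-2p.$$

The implication (a)$\Rightarrow$(b) is essentially the result of Tamás et al. (2024). It also follows from Section 5. Taking $p=\delta=1/4$ gives (b)$\Rightarrow$(c). The new implication is (c)$\Rightarrow$(a), which we prove in the next two sections. Observe that (c) asks for no uniformity in the noise law.

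## 3 Exploiting Exactness

Fix a candidate $\theta$ and an exact region. Let $\varphi(x_1,\dots,x_n)$ be the probability that $\theta$ is excluded when the data are $\theta+x_1,\dots,\theta+x_n$, averaged over the permutations of the arguments. This averaging does not change any probability computed for i.i.d. data. We call $\varphi$ an *exact test*. It satisfies $\int\varphi\,dP^{\otimes n}=p$ for all $P\in\mathcal N$.

Let $\operatorname{span}(\mathcal N)$ be the closure in total variation of the signed mixtures $\int P_t\,\kappa(dt)$, where $(P_t)$ is a measurable family in $\mathcal N$ and $\kappa$ is a finite signed measure. The first lemma is a polarization argument, cf. Hoeffding (1977) and Zhang et al. (2024). It holds in every dimension.

**Lemma 3.1.** *Under A1, every exact test satisfies $\int(\varphi-p)\,dw^{\otimes n}=0$ for all $w\in\operatorname{span}(\mathcal N)$.*

*Proof.* For $P_1,\dots,P_n\in\mathcal N$, the homogeneous polynomial
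$$t\mapsto\int(\varphi-p)\,d\Big(\sum_it_iP_i\Big)^{\otimes n}$$
vanishes on the positive orthant. Its coefficient of $t_1\cdots t_n$ is therefore zero, which gives $\int(\varphi-p)\,d(P_1\otimes\cdots\otimes P_n)=0$. As $\varphi$ is bounded, this identity passes to signed mixtures by Fubini's theorem, and then to their limits. □

Until Section 5 let $q=1$. For a probability density $f$ and $w\in L^1(\mathbb R)$, define
$$D(f,w)\doteq\int_{|w-f|\le f}\frac{(w-f)^2}{f}+\int_{|w-f|>f}|w-f|,$$
with $0/0=0$.

**Lemma 3.2.** *Assume A1. For every $\varepsilon>0$ there is a $c>0$, depending only on $\varepsilon$, with the following property. If an exact test satisfies $\int\varphi f^{\otimes n}\ge p+\varepsilon$, then $D(f,w)\ge c/n$ for all $w\in L^1\cap\operatorname{span}(\mathcal N)$.*

*Proof.* Suppose that $D\doteq D(f,w)<c/n$, where $c\le1/4$. Write $w-f=r_1+r_2$, where $r_1$ is the restriction of $w-f$ to $\{|w-f|\le f\}$. Then $m\doteq1+\int r_1\ge1-\sqrt D\ge1/2$.

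The function $f_1\doteq(f+r_1)/m$ is a probability density with $\chi^2(f_1\|f)\le4D$ and $\|w/m-f_1\|_{L^1}\le2D$. Hence
$$\|f^{\otimes n}-(w/m)^{\otimes n}\|_{L^1}\le\sqrt{e^{4c}-1}+e^{2c}-1.$$
By Lemma 3.1 the left side is at least $\varepsilon$. This is impossible for small $c$. □

We now describe a large part of the span. For a finite signed measure $w$ on $\mathbb R$, record its asymmetry on the logarithmic scale by
$$w^\sharp(A)\doteq w(e^A)-w(-e^A),\qquad A\subseteq\mathbb R\ \text{Borel}.$$
The odd part of $w$ has the same total variation as $w^\sharp$, and rescaling $w$ translates $w^\sharp$.

Assume A1–A4, and let $Z$ have an asymmetric law $Q\in\mathcal N$, so that $Q^\sharp\ne0$. Put
$$\mathcal I\doteq\overline{\{\kappa*Q^\sharp:\kappa\in L^1\}}\subseteq L^1,\qquad\mathcal V\doteq\{w\in L^1:w^\sharp\in\mathcal I\}.$$
Then
$$\mathcal V\subseteq\operatorname{span}(\mathcal N).\tag{1}$$
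Indeed, all symmetric finite signed measures lie in the span, by A4 and truncation. If $Q_t$ is the law of $e^tZ$, then $w_\kappa\doteq\int Q_t\,\kappa(t)\,dt$ lies in the span and $w_\kappa^\sharp=\kappa*Q^\sharp$. For $w\in\mathcal V$, we can thus make the odd part of $w-w_\kappa$ arbitrarily small.

For some laws this already rules out all exact inference.

**Proposition 3.1.** *Assume A1–A4. If $\mathbb E[\operatorname{sign}(Z)|Z|^{it}]\ne0$ for all real $t$, then every exact region satisfies $\mathbb P(\theta\in\Theta_n)=1-p$ for every $\theta$ and every i.i.d. sample that has a density.*

*Proof.* The expectation is the Fourier transform of $Q^\sharp$. Taking a Gaussian $\kappa$, we find a function in $\mathcal I$ whose Fourier transform has no zeros. By Wiener's Tauberian theorem, the translates of such a function span a dense subspace of $L^1$. Thus $\mathcal V=L^1$, and Lemma 3.1 applies. □

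If the transform vanishes at some $t$, however, then the bounded score $\operatorname{sign}(x)\cos(t\log|x|)$ has mean zero under every rescaling of $Q$. There may be infinitely many such scores, and a procedure may combine them differently for each $n$. The next lemma deals with all these possibilities without describing the zeros.

Its proof uses the splitting of a transform into two half-line transforms (Carleman, 1944), and the standard device of bounding a function through its powers. Write $\|v\|_{(x)}\doteq\int|v(u)|e^{xu}\,du$.

**Lemma 3.3.** *Let $b>1$ satisfy $\mathbb E|Z|^b<\infty$, and let $\mathcal J\doteq\{v\in\mathcal I:\|v\|_{(b)}<\infty\}$. Suppose that $h$ is integrable on $(-\infty,0)$, that $|h(u)|\le C(1+e^u)$, and that $\int hv=0$ for all $v\in\mathcal J$. Then $h=0$ almost everywhere.*

*Proof.* The space $\mathcal I$ is invariant under translations and under convolution with $L^1$ functions. Convolving $Q^\sharp$ with a Gaussian density gives a nonzero $v_0\in\mathcal J$.

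Since $h$ annihilates all translates of any $v\in\mathcal J$, we may define
$$(Tv)(s)\doteq\int_0^\infty h(u)v(s+u)\,du=-\int_{-\infty}^0h(u)v(s+u)\,du.\tag{2}$$
Let
$$R\doteq\int_{-\infty}^0|h(u)|\,du+\int_0^\infty|h(u)|e^{-bu}\,du<\infty.$$
The second expression in (2) shows that $Tv\in\mathcal I$ and $\|Tv\|_{(0)}\le R\|v\|_{(0)}$. The first shows that $\|Tv\|_{(b)}\le R\|v\|_{(b)}$. Hence $T$ maps $\mathcal J$ into itself and can be iterated.

For $v\in\mathcal J$, the transform $\widehat v(z)\doteq\int v(u)e^{zu}\,du$ is analytic in the strip $0<\operatorname{Re}z<b$ and continuous on its closure. It is bounded there by $\|v\|_{(0)}+\|v\|_{(b)}$. Put
$$H_+(z)\doteq\int_0^\infty h(u)e^{-zu}\,du\quad(\operatorname{Re}z>1),\qquad H_-(z)\doteq-\int_{-\infty}^0h(u)e^{-zu}\,du\quad(\operatorname{Re}z\le0).$$
By (2), $\widehat{Tv}=H_+\widehat v$ for $1<\operatorname{Re}z<b$, and $\widehat{Tv}=H_-\widehat v$ on the imaginary axis.

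Thus $H\doteq\widehat{Tv_0}/\widehat v_0$ continues $H_+$ meromorphically to the strip. By the identity theorem, $\widehat{T^jv_0}=H^j\widehat v_0$ throughout the strip. Therefore
$$|H(z)|^j\,|\widehat v_0(z)|\le R^j\big(\|v_0\|_{(0)}+\|v_0\|_{(b)}\big),\qquad j\ge1.$$
Taking $j$th roots and letting $j\to\infty$ gives $|H|\le R$ away from the zeros of $\widehat v_0$. So $H$ is analytic and bounded in the strip.

A nonzero bounded analytic function in a strip has nonzero boundary values almost everywhere (Rudin, 1987, Theorem 17.18, after a conformal map). Hence $\widehat v_0(it)\ne0$ for almost every $t$, and for these $t$ we have $H(x+it)\to H_-(it)$ as $x\downarrow0$.

Together, $H_-$, $H$ and $H_+$ define a bounded function on $\mathbb C$ that is analytic off the imaginary axis. Its distributional $\bar\partial$-derivative is zero, because the boundary terms from the two sides of the axis cancel by dominated convergence. By Weyl's lemma it agrees off the axis with an entire function. It tends to zero along the positive real axis, so Liouville's theorem gives $H_+=H_-=0$. Uniqueness of Laplace transforms completes the proof. □

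## 4 Confidence Intervals

Let $\mathcal F$ be the set of even probability densities with finite variance. It is a complete metric space under the norm $\|f\|_*\doteq\int(1+x^2)|f(x)|\,dx$. For data with density $f\in\mathcal F$, define
$$\beta_n(f,K)\doteq\sup\Big(\mathbb P\big(-K/\sqrt n\notin\Theta_n\big)-p\Big).$$
The supremum is over all $p$ and all regions that are exact over $\mathcal N$ at level $p$. Thus $\beta_n\ge0$ is the largest advantage that an exact procedure, even one designed for $f$, can have over ignoring the data.

**Theorem 4.1.** *Assume A1–A4 and suppose that $\mathcal N$ contains an asymmetric law. Then, for every $K>0$ and every nonempty open set $\mathcal O\subseteq\mathcal F$,*
$$\lim_{n\to\infty}\ \inf_{f\in\mathcal O}\beta_n(f,K)=0.$$

*Proof.* We may assume that $\mathcal O$ is a ball, hence convex. Suppose that for some $\varepsilon>0$ and infinitely many $n$ we have $\beta_n(f,K)>\varepsilon$ on all of $\mathcal O$. We work with these $n$, put $\Delta\doteq K/\sqrt n$, and assume $\Delta\le1/10$. Write $f_\Delta(x)\doteq f(x-\Delta)$. By Lemma 3.2 and (1),
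$$D(f_\Delta,w)\ge c/n\qquad\text{for all }f\in\mathcal O,\ w\in\mathcal V.\tag{3}$$

*Step 1: one score for the whole ball.* For $\psi\in L^\infty$ with $|\psi|\le1$, consider
$$\mathcal L(\psi;f,w)\doteq\int\big(2\psi\,(f_\Delta-w)-\psi^2f_\Delta\big).$$
This is a finite-difference relative of the variational formula for Fisher information used by Huber (1964). It is affine and continuous in $(f,w)$. It is concave and weak-\* upper semicontinuous in $\psi$, since $\int\psi^2f_\Delta=\sup_{\eta\in L^\infty}\int(2\psi\eta-\eta^2)f_\Delta$.

Choosing $\psi$ as $(f_\Delta-w)/f_\Delta$ clipped to $[-1,1]$ shows that $\sup_\psi\mathcal L\ge D(f_\Delta,w)$. The unit ball of $L^\infty$ is weak-\* compact. Hence the minimax theorem of Sion (1958) and (3) give a single $\psi_n$ with
$$\mathcal L(\psi_n;f,w)\ge c/n\qquad\text{for all }f\in\mathcal O,\ w\in\mathcal V.$$
As $\mathcal V$ is a linear space, $\psi_n$ annihilates it. As $\mathcal V$ contains all even integrable functions, $\psi_n$ is odd.

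Put $\zeta_n\doteq\psi_n/\Delta$ and define the even function
$$B_n(x)\doteq\frac{\zeta_n(x+\Delta)-\zeta_n(x-\Delta)}{\Delta}-\frac{\zeta_n(x+\Delta)^2+\zeta_n(x-\Delta)^2}{2}.$$
Since $f$ is even and $\psi_n$ is odd, $\mathcal L(\psi_n;f,0)=\Delta^2\int fB_n$. Therefore
$$\int fB_n\ge c/K^2\qquad\text{for all }f\in\mathcal O.\tag{4}$$

*Step 2: a pointwise inequality.* Choose $f_0\in\mathcal O$ such that $\sqrt{f_0}$ is smooth with compact support in $\mathbb R\setminus\{0\}$. Such densities are dense in $\mathcal F$. Write $f_\pm(y)\doteq f_0(y\pm\Delta)$. Maximizing the integrand over the value of $\zeta_n$ gives
$$\int f_0B_n=\int\Big(\zeta_n\frac{f_--f_+}{\Delta}-\zeta_n^2\frac{f_-+f_+}{2}\Big)\le\frac1{\Delta^2}\int\big(\sqrt{f_-}-\sqrt{f_+}\big)^2\le I_0,$$
where $I_0\doteq4\int\big((\sqrt{f_0})'\big)^2$.

There is an $r\in(0,1)$ such that $(1-t)f_0+tf\in\mathcal O$ for every $f\in\mathcal F$, where $t=r/\|f\|_*$. Applying (4) to this mixture yields $\int fB_n\ge-I_0\|f\|_*/r$ for all $f\in\mathcal F$. Since $B_n$ is even, it follows that
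$$B_n(x)\ge-L^2(1+x^2)\quad\text{for almost every }x,\qquad L^2\doteq\max\{1,I_0/r\}.\tag{5}$$

*Step 3: a growth bound.* We claim that
$$|\zeta_n(y)|\le6L(1+|y|)\quad\text{for almost every }y.\tag{6}$$
By oddness it suffices to prove the upper bound. For almost every $y$, inequality (5) holds on all of $y+\Delta\mathbb Z$. Fix such a $y$, put $a_j\doteq\zeta_n(y+2j\Delta)$, and suppose that $a_0>6L(1+|y|)$.

Let $0\le j<J\doteq\lfloor1/(2\Delta)\rfloor$. The point $x=y+(2j+1)\Delta$ lies in $[y,y+1]$, so $L^2(1+x^2)\le a_0^2/4$. If $a_j\ge a_0$, then (5) gives
$$a_{j+1}-a_j\ge\Delta\big(a_j^2/4+a_{j+1}^2/2\big).$$
By induction $a_0<a_1<\dots<a_J$. The right side is at least $\Delta a_ja_{j+1}/2$, so $1/a_j-1/a_{j+1}\ge\Delta/2$. Summing over $j$ gives $1/a_0\ge J\Delta/2\ge1/5$, which contradicts $a_0>6$.

*Step 4: the limiting score.* By (6), along a subsequence $\zeta_n/(1+|x|)$ converges weak-\* to $\zeta/(1+|x|)$, where $\zeta$ is odd and satisfies (6). In particular,
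$$\int\zeta w=0\qquad\text{whenever }w\in\mathcal V\text{ and }\int(1+|x|)|w|<\infty.\tag{7}$$
The difference quotients in the definition of $B_n$ are at least $B_n$, and they converge to $2\zeta'$ as distributions. Thus (4) and (5) give
$$-2\int\zeta f_0'\ge c/K^2,\qquad2\zeta'\ge-L^2(1+x^2).\tag{8}$$
By the second inequality, $\zeta$ has a version of locally bounded variation.

Let $g(u)\doteq\zeta(e^u)$, and let $\mathcal J$ be as in Lemma 3.3. For $v\in\mathcal J$, apply (7) to the function equal to $v(\log x)/x$ for $x>0$ and to zero otherwise. This gives $\int gv=0$.

The function $g$ has bounded variation on $(-\infty,0]$. Hence, for each $s>0$, the function $h\doteq g-g(\cdot-s)$ is integrable on that half-line. It also annihilates $\mathcal J$ and is $O(1+e^u)$. By Lemma 3.3 it vanishes almost everywhere.

Since $s$ was arbitrary, $g$ is constant, and so $\zeta$ is a multiple of the sign function. As $f_0$ vanishes near zero, $\int\zeta f_0'=0$. This contradicts (8). □

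Taking $\mathcal O$ to be the densities of variance below one already excludes a uniform bound of order $\sigma/\sqrt n$. The failure also occurs at fixed densities that do not depend on the procedure.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1 there is a dense $G_\delta$ set $\mathcal G\subseteq\mathcal F$ with the following property. For data with density $f\in\mathcal G$, every sequence of regions that are exact over $\mathcal N$ at level $p$ satisfies*
$$\limsup_{n\to\infty}\mathbb P\big(\operatorname{diam}(\Theta_n)\ge K/\sqrt n\big)\ge1-2p\qquad\text{for all }K>0.$$

*Proof.* The function $\beta_n(\cdot,K)$ is $n$-Lipschitz. By Theorem 4.1, the set $\bigcup_{n\ge j}\{f:\beta_n(f,K)<1/j\}$ is open and dense. Let $\mathcal G$ be the intersection of these sets over all positive integers $j$ and $K$. It is dense by Baire's theorem.

For $f\in\mathcal G$ and integer $K$, the point $-K/\sqrt n$ is covered with probability at least $1-p-o(1)$ along a subsequence. The point $0$ is covered with probability $1-p$. The union bound gives the claim for integer $K$, which suffices. □

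Corollary 4.1 shows that (c) fails whenever (a) fails. This proves (c)$\Rightarrow$(a) in Theorem 2.1.

## 5 Multivariate Confidence Regions

On the line, symmetry means that the sign of the noise has mean zero given its magnitude. We extend this property to $\mathbb R^q$, using the Euclidean norm and the convention $0/0=0$.

**Definition 5.1.** *The law of $W$ is balanced if $\mathbb E\big[\,W/\|W\|\ \big|\ \|W\|\,\big]=0$.*

Centrally symmetric laws are balanced, and an integrable balanced law has mean zero. For $q\ge2$, central symmetry prescribes the whole odd part of the conditional law on each sphere. Balance prescribes only its $q$ first moments. For example, $W=RS$ is balanced whenever $R\ge0$ is independent of $S$ and $S$ has any centered law on the unit sphere.

Sign changes do not preserve such laws, so we replace resampling by a martingale that stays in $(0,1)$. Martingales of this betting type are used for bounded means by Waudby-Smith and Ramdas (2024) and by Martinez-Taboada and Ramdas (2026). We apply one to a smooth form of the score of Huber (1964). For dimension-free estimation by shrinking norms, see also Catoni and Giulini (2018).

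---

**Algorithm 1: Exact Confidence Region for Balanced Noise**

*Inputs:* a sample of size $n\ge4$, a significance level $p$, a parameter $k\ge1$.

1. Let $\tilde n\doteq\lfloor n/4\rfloor$. Let $\tau$ be the $\lceil0.9\tilde n\rceil$th smallest of the distances $\|Y_{2i}-Y_{2i-1}\|$, $i\le\tilde n$. Put $\psi(x)\doteq x/\sqrt{\tau^2+\|x\|^2}$. Let $I_1,I_2$ be the next two blocks of $\tilde n$ indices.

2. Let $\widehat\mu$ minimize $\sum_{i\in I_1}\sqrt{\tau^2+\|Y_i-\theta\|^2}$ over $\theta$. Put
$$\widehat V\doteq\lambda_{\max}\Big(\sum_{i\in I_1}\psi(Y_i-\widehat\mu)\psi(Y_i-\widehat\mu)^{\mathrm T}\Big)+\frac{\tilde n}{k},\qquad\gamma\doteq\min\Big\{\frac14,\sqrt{k/\widehat V}\Big\}.$$

3. For a candidate $\theta$, put $u\doteq(\widehat\mu-\theta)/\|\widehat\mu-\theta\|$ and $\xi_i\doteq\langle u,\psi(Y_i-\theta)\rangle$. Start from $M=p$ and, for each $i\in I_2$ in turn, update
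$$M\leftarrow M+\gamma M(1-M)\xi_i.$$
Call the final value $M(\theta)$.

4. Draw one independent uniform variable $U$ on $(0,1)$ and return $\Theta_n\doteq\{\theta:M(\theta)\le U\}$.

---

After one convex minimization and one eigenvalue computation, each candidate can be checked in $O(nq)$ operations.

**Theorem 5.1.** *If the noises are independent and balanced, possibly with different laws, then $\mathbb P(\mu\in\Theta_n)=1-p$. Moreover, $\Theta_n\cup\{\widehat\mu\}$ is always star convex with center $\widehat\mu$.*

*Proof.* Since $|\gamma\xi_i|\le1/4$, the recursion stays in $(0,1)$. Condition on the data used in the first two steps. Balance gives $\mathbb E\psi(W_i)=0$ for $i\in I_2$, so at $\theta=\mu$ the recursion is a martingale. Therefore $\mathbb P(M(\mu)>U)=\mathbb EM(\mu)=p$.

The map $\psi$ is a subgradient of a convex function. Along a ray $\theta=\widehat\mu-tu$, $t>0$, each $\xi_i$ is thus nondecreasing in $t$. The update is nondecreasing in both $M$ and $\xi_i$. Hence $M(\theta)$ is nondecreasing along the ray. □

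Let $s$ be the $0.99$-quantile of $\|W_1\|$. If the covariance matrix $\Sigma$ exists, let $\lambda^*\doteq\lambda_{\max}(\Sigma)$. Otherwise let $\lambda^*\doteq\infty$.

**Theorem 5.2.** *There is an absolute constant $C$ such that the following holds. Let the noises be i.i.d. and balanced, let $\delta\in(0,1)$ and $k=\log(9/(p\delta))$, and let $n\ge Ck^2$. Then, with probability at least $1-\delta$, all $\theta\in\Theta_n$ satisfy*
$$\|\theta-\mu\|\le C\sqrt{\frac{s^2+k\min\{s^2,\lambda^*\}}{n}}.$$

The proof is given in the supplement. Since $s^2\le100\operatorname{Tr}(\Sigma)$, the bound is at most a constant multiple of
$$\sqrt{\operatorname{Tr}(\Sigma)/n}+\sqrt{\lambda^*k/n}.$$
This is the subgaussian rate of Lugosi and Mendelson (2019), here attained by an entire exact region. Even without moments, the radius is at most of order $s\sqrt{k/n}$.

The balanced model cannot be enlarged.

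**Theorem 5.3.** *Let $\mathcal N$ be a class on $\mathbb R^q$ that satisfies A1–A3, is closed under orthogonal maps, and contains all balanced laws with finite variance. Suppose that it also contains an unbalanced law. Then there is a centrally symmetric noise law with finite variance for which, at $\mu=0$, every sequence of regions that are exact over $\mathcal N$ at level $p$ satisfies*
$$\limsup_{n\to\infty}\mathbb P\big(\operatorname{diam}(\Theta_n)\ge K/\sqrt n\big)\ge1-2p\qquad\text{for all }K>0.$$

*Proof.* Let $Z$ have an unbalanced law in $\mathcal N$. After an orthogonal map, we may assume that
$$\mathbb E\big[(Z_1/\|Z\|)\,\mathbb I(\|Z\|\in A)\big]\ne0$$
for some Borel set $A$. Let $\alpha$ be a random sign with $\mathbb E[\alpha\mid Z]=-Z_1/\|Z\|$, and put $X\doteq\alpha\|Z\|$. Then $X$ is asymmetric, has mean zero, and has a finite moment of some order above one.

Let $Z'\doteq(Z_1,-Z_2,\dots,-Z_q)$. The mixture of the laws of $Z$, $Z'$ and $Xe_1$ with weights $1/4$, $1/4$ and $1/2$ is balanced. Truncating the norm shows that it belongs to $\operatorname{span}(\mathcal N)$. Hence so does the law of $Xe_1$, and the same argument applies to its rescalings.

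Let $\mathcal N'$ consist of the finite mixtures of rescalings of $X$ and symmetric laws on $\mathbb R$ with finite variance. By Lemma 3.1, the scalar region
$$\{t\in\mathbb R:te_1\in\Theta_n(Y_1e_1,\dots,Y_ne_1)\}$$
is exact over $\mathcal N'$. Corollary 4.1 applies to it. The required noise law is the corresponding symmetric law on the first coordinate axis. □

Central symmetry becomes necessary if a class satisfying A1–A4 is closed under all linear maps, including projections. Indeed, a law that is not centrally symmetric has an asymmetric one-dimensional projection, by the Cramér–Wold theorem. Corollary 4.1 then applies on a coordinate axis.

## 6 Examples

**Slight skewness.** Let $Z$ be a centered Bernoulli variable with parameter $\pi\in(0,1)$, $\pi\ne1/2$. Then
$$\big|\mathbb E[\operatorname{sign}(Z)|Z|^{it}]\big|=\big|\pi(1-\pi)^{it}-(1-\pi)\pi^{it}\big|\ge|1-2\pi|.$$
By Proposition 3.1, a region that is exact over a class containing this law and satisfying A1–A4 is uninformative even for Gaussian data. This holds however close $\pi$ is to $1/2$.

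**The role of A4.** Let $Z$ be asymmetric with mean and median zero and with a positive continuous density. The randomized sign test gives exact intervals of length $O_P(n^{-1/2})$ for all finite mixtures of its rescalings. Hence A4 cannot be omitted. The sign test stays exact after the symmetric laws are added, provided ties receive random signs. So the conclusion of Proposition 3.1 does not extend to every asymmetric law.

**The role of A2.** Consider mixtures of symmetric laws and centered laws supported on $[-1,1]$. Take a smooth odd $\psi:\mathbb R\to(-1,1)$ with bounded positive derivative that is linear on $[-1,1]$. With independent uniform variables $U_i$ on $(-1,1)$, the signs of $\psi(Y_i-\theta)-U_i$ are monotone in $\theta$. They are fair at $\theta=\mu$ and have bias of order $|\theta-\mu|$ nearby. The randomized sign test again gives exact intervals of length $O_P(n^{-1/2})$. Thus asymmetry is compatible with exactness when its scale is known.

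## 7 Conclusions

Among scalar noise models that contain the symmetric one and satisfy A1–A3, exact coverage together with the rate $n^{-1/2}$ characterizes symmetry. The main assumption of sign-change methods therefore cannot be weakened by any other construction with the same guarantees. In higher dimensions the weaker balance condition suffices for exact regions of dimension-free subgaussian size, and the balanced model is maximal.

The lower bounds concern exact coverage and do not apply to conservative regions. They show that the rate $n^{-1/2}$ is lost, but do not quantify the loss for a given asymmetric law. For $q\ge2$ we do not claim that the balanced model is the only maximal one. The constants in Theorem 5.2 have not been optimized.

## Supplementary Proofs

### Proof of Theorem 5.2

We use the following consequence of the inequality of Bousquet (2002). Let $S$ be the supremum of $\sum_{i\le\tilde n}\phi(W_i)$ over a countable class of centered functions with $|\phi|\le1$ and variance at most $v$. Then, with probability at least $1-e^{-k}$,
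$$S\le2\,\mathbb ES+\sqrt{2k\tilde nv}+2k.\tag{9}$$
Throughout, $\tilde n/k^2$ exceeds a sufficiently large absolute constant. In particular, $k\le\sqrt{\tilde n}\le\tilde n/k$.

*Step 1: the recursion.* One update changes $\log(M/(1-M))$ by
$$\log\big(1+\gamma(1-M)\xi_i\big)-\log\big(1-\gamma M\xi_i\big)\ge\gamma\xi_i-\gamma^2\xi_i^2.$$
As $p\ge e^{-k}$, it follows that $M(\theta)>1-e^{-k}$ whenever
$$\gamma\sum_{i\in I_2}\xi_i-\gamma^2\sum_{i\in I_2}\xi_i^2\ge2k.\tag{10}$$
We work on the event $U\le1-e^{-k}$, where (10) implies $\theta\notin\Theta_n$.

*Step 2: the scale.* Let $F$ be the distribution function of $\|W_1-W_2\|$. Then $F(2s)\ge0.98$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-2e^{-k}$ its empirical version is uniformly within $0.05$ of $F$. On this event, $\tau\le2s$ and $F(\tau)\ge0.85$. Condition on such a $\tau$, and let $W$ be a fresh noise vector.

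By Fubini's theorem, some $x_0$ satisfies $\mathbb P(\|W-x_0\|\le\tau)\ge0.85$. If $\|x_0\|>2\tau$, then the cosine of the angle between $W$ and $x_0$ is at least $1/3$ on this event. Its expectation is then at least $0.85/3-0.15>0$, contradicting balance. Hence
$$\mathbb P(\|W\|\le3\tau)\ge0.85.$$

*Step 3: concentration.* Put
$$\Gamma\doteq\mathbb E\big[\psi(W)\psi(W)^{\mathrm T}\big],\qquad v\doteq\lambda_{\max}(\Gamma)\le1,\qquad V\doteq\tilde nv+\frac{\tilde n}{k},\qquad\rho\doteq\frac{\sqrt{kV}}{\tilde n}.$$
Note that $\tilde n\rho^2=1+kv\le2k$. For $j=1,2$, let
$$G_j(\theta)\doteq\max_{\|u\|=1}\sum_{i\in I_j}\langle u,\psi(Y_i-\theta)\rangle^2.$$
With probability at least $1-6e^{-k}$, the following hold for both blocks:
$$\#\{i\in I_j:\|W_i\|\le3\tau\}\ge\frac{3\tilde n}4,\qquad\Big\|\sum_{i\in I_j}\psi(W_i)\Big\|\le5\tilde n\rho,\qquad|G_j(\mu)-\tilde nv|\le\frac{\tilde nv}{2}+\frac{5\tilde n}{k}.\tag{11}$$

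The first bound follows from Hoeffding's inequality. For the other two, apply (9) to the functions $\langle u,\psi\rangle$ and to the functions $\pm(\langle u,\psi\rangle^2-u^{\mathrm T}\Gamma u)$, with $u$ in a countable dense subset of the sphere. In both cases the variances are at most $v$. Also $\mathbb ES\le\sqrt{\tilde n}$, by computing the second moment of the Euclidean and Frobenius norms, respectively. So $S\le4\sqrt{\tilde n}+\sqrt{2k\tilde nv}$, which implies both bounds.

*Step 4: the case $\tau=0$.* At least three quarters of each block equal $\mu$, so $\widehat\mu=\mu$. For every $\theta\ne\mu$ we have $\sum\xi_i\ge\tilde n/2$ and $\sum\xi_i^2\le\tilde n$. The left side of (10) is therefore at least $\gamma\tilde n/4$. This exceeds $2k$, because $\widehat V\le2\tilde n$. Thus $\Theta_n\subseteq\{\mu\}$.

*Step 5: the case $\tau>0$.* The Hessian of $x\mapsto\sqrt{\tau^2+\|x\|^2}$ has eigenvalues between $\tau^2(\tau^2+\|x\|^2)^{-3/2}$ and $1/\tau$. In particular, $\psi$ is $1/\tau$-Lipschitz. By (11), the function
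$$E_j(\theta)\doteq\sum_{i\in I_j}\sqrt{\tau^2+\|Y_i-\theta\|^2}$$
is $\tilde n/(100\tau)$-strongly convex on $\{\|\theta-\mu\|\le\tau\}$, and $\|\nabla E_j(\mu)\|\le5\tilde n\rho$. Consequently,
$$\|\widehat\mu-\mu\|\le500\tau\rho,\qquad\|\nabla E_2(\widehat\mu)\|\le505\tilde n\rho.$$

Let $D_0\doteq2\cdot10^5$. For large $\tilde n/k^2$, the ball $\|\theta-\mu\|\le2D_0\tau\rho$ lies inside the ball of strong convexity. On it, the Lipschitz property gives
$$\Big|\sqrt{G_j(\theta)}-\sqrt{G_j(\mu)}\Big|\le2D_0\sqrt{\tilde n}\,\rho\le\sqrt{\tilde n/k}.$$
Together with (11), this yields $G_j(\theta)\le12V$ on that ball, and $G_1(\mu)\le2\widehat V$. Hence $V/15\le\widehat V\le13V$. Since $\sqrt{k/\widehat V}\le k/\sqrt{\tilde n}\le1/4$, we conclude that
$$\tfrac14\sqrt{k/V}\le\gamma\le\sqrt{15k/V}.$$

Now let $\theta=\widehat\mu-D_0\tau\rho\,u$ for any unit vector $u$. Strong convexity gives
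$$\sum_{i\in I_2}\xi_i=-\langle u,\nabla E_2(\theta)\rangle\ge\Big(\frac{D_0}{100}-505\Big)\tilde n\rho=1495\sqrt{kV},$$
while $\sum_{i\in I_2}\xi_i^2\le12V$. The left side of (10) is at least $(1495/4-180)k\ge2k$. Thus this whole sphere is excluded. By the monotonicity proved in Theorem 5.1, so is its exterior.

It follows that all $\theta\in\Theta_n$ satisfy
$$\|\theta-\mu\|\le2D_0\tau\rho=2D_0\sqrt{(\tau^2+k\tau^2v)/\tilde n}.$$
Finally, $\tau\le2s$. Moreover, $\tau^2v\le\min\{\tau^2,\lambda^*\}$, because $\tau^2\psi(W)\psi(W)^{\mathrm T}\preceq WW^{\mathrm T}$. The exceptional events in Steps 1–3 have total probability at most $9e^{-k}\le\delta$. □
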